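# Quantised Push-Sum Optimisation Over Directed Networks: The Asymptotic Gaussian-Width Rate With Logarithmically Many Bits

Claude

*Autonomous unpublished manuscript*

**Keywords:** directed networks | distributed constrained optimisation | Gaussian width | minimax rate | quantised communication

## ABSTRACT

We study the minimisation of an average of $n$ convex, possibly nonsmooth, functions over a convex body $\mathcal X\subset\mathbb R^p$. Each agent of a strongly connected directed network observes one function through bounded unbiased stochastic subgradients, and all messages are quantised. The error bound of Lü et al. for this problem has a $T^{-1/2}$ term that grows with $n$ and with the mixing time, and their method transmits in all $T$ iterations. We construct a different method with a stronger guarantee. Suppose that the noise covariance is at most a known matrix $C\succ0$, and let $w$ be the Gaussian width of $\mathcal X$ under $C$. For fixed problem parameters and $T\to\infty$, the expected error is at most $(\sqrt2+o(1))\,w/\sqrt{nT}$, and each link carries $O(\log T)$ bits in the entire run. The leading error term does not depend on the network, the quantiser or the Lipschitz constant. On every $\mathcal X$, if the gradient bound is large enough relative to $C$, no method beats $(0.29-o(1))\,w/\sqrt{nT}$ in the worst case. The order of the bit count in $T$ is also optimal. Versions that need no matrix $C$ are included. Local computation is not counted, and the guarantees begin after a large polynomial number of iterations.

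## 1 | Introduction

Agents that solve a stochastic problem together draw $nT$ samples in $T$ iterations. Over one-way links of limited capacity, they cannot simply pool these samples. Two questions follow: what accuracy do the samples permit on a given constraint set, and how many bits are needed to reach it? We answer both for large $T$, without smoothness or strong convexity.

**Literature review:** Push-sum [2] underlies subgradient methods for directed networks [3, 4]. Taheri et al. [5] and Toghani and Uribe [6] combined it with compression and obtained the rate $O(1/\sqrt{nT})$ for smooth unconstrained problems. Kluger et al. [7] give near-optimal decentralised rates in the smooth case.

Lü et al. [1] proposed the QPS-DADAM algorithm for constrained problems. Their Theorem 1 bounds the expected error by an expression of the form
$$\sqrt p\,G_\infty\left(\frac{a_1}{T}+\frac{a_2}{\sqrt T}+F\right).$$
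The coefficient $a_2$ grows linearly with $n$ and with the inverse mixing gap. The residual $F$ depends on the network, the quantiser and the realised gradients.

For nonsmooth problems, the optimal dimension-free decentralised methods use order $1/\varepsilon$ communication rounds and order $1/\varepsilon^2$ subgradients per agent to reach accuracy $\varepsilon$ [8, 9]. Compression under constraints is treated in [10]. Randomised smoothing [11] yields a speed-up in $n$, but its leading term contains the Lipschitz constant and it needs polynomially many rounds.

Cutting planes reduce the communication to a polylogarithmic function of the accuracy [12, 13]. The closest stochastic results are the following two.

- Salgia et al. [14] obtain error $\tilde O(1/\sqrt{nT})$ with $\tilde O(p^2)$ bits per agent. They use a server, noisy function values and isotropically sub-Gaussian gradient noise.
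- For one agent, Marsden et al. [15] remove the Lipschitz constant from the leading term. They lose logarithmic factors under isotropic noise, and a further factor $p$ in sample size under a variance bound.

Both measure the domain by its Euclidean size. Other geometries have been studied through mirror descent [16, 17], with rates governed by the size of the whole stochastic gradient.

Our contributions are as follows. Asymptotic statements keep all problem parameters fixed.

1. Under the assumptions of [1], with independent unbiased samples, we reach expected error $(\frac12+o(1))\,pG_\infty\gamma_\infty/\sqrt{nT}$. Here $G_\infty$ bounds the gradient coordinates and $\gamma_\infty$ bounds the $\ell_\infty$ diameter. No residual, logarithmic factor or network constant remains.
2. If the noise covariance is at most a known $C$, the error is at most $(\sqrt2+o(1))\,w/\sqrt{nT}$. For every constraint set, and for $G_\infty$ large enough relative to $C$, this is asymptotically minimax up to a factor below $5$. The lower bound uses linear losses, so nonsmooth convex losses are asymptotically harder by at most this factor. We know of no earlier result of this kind, even for a single machine.
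3. These rates are attained with $O(\log T)$ bits per link in total, and this order is necessary.

**Earlier ideas used:** Our first phase combines centre-of-gravity and shallow cuts [12, 18, 19] with quantised differences of shrinking range [12, 20]. Our second phase uses continuous exponential weights [21, 22]. Gaussian smoothing of the support function, and the bound on the trace of its Hessian, come from Abernethy et al. [23]. What we add is a coupling of these tools. Rare random audits turn large gradients into cuts, and the cuts pay for the contribution of those gradients to the regret. Saturation of the quantiser also produces a cut.

**Organisation:** Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds. Section 5 concludes.

**Notation:** The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $e_1,\dots,e_p$ is the standard basis. We put $\|v\|_\Sigma=(v^{\mathrm T}\Sigma v)^{1/2}$. A convex body is a compact convex set with nonempty interior. For such a set $P$, let
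$$|v|_P=\max_{y,y'\in P}\langle v,y-y'\rangle .$$
If $\Sigma$ is the covariance of a distribution on $P$, then $\|v\|_\Sigma\le|v|_P$.

## 2 | Problem Statement

### 2.1 | Problem Formulation

Let $n\ge2$ and let $f_1,\dots,f_n$ be convex on $\mathbb R^p$. The problem is
$$\min_{x\in\mathcal X}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$
Fix a minimiser $x^*$ and write $f^*=f(x^*)$.

**Assumption 1.** A query of agent $i$ at $x\in\mathcal X$ returns $g_i(x,\xi)$ with $\|g_i(x,\xi)\|_\infty\le G_\infty$. The samples $\xi$ are independent across queries and agents. The mean $\nabla f_i(x):=\mathbb E g_i(x,\xi)$ is a subgradient of $f_i$ at $x$.

**Assumption 2.** The set $\mathcal X$ is a convex body whose $\ell_\infty$ diameter is at most $\gamma_\infty$.

*Remark 2.1.* These are the assumptions of [1], with independence, unbiasedness and closedness made explicit, and with $\mathcal X$ taken to be full-dimensional.

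Put
$$V=pG_\infty\gamma_\infty,\qquad \nabla f=\frac1n\sum_i\nabla f_i,\qquad \Gamma(x)=\frac1n\sum_i\operatorname{Cov}g_i(x,\xi).$$
Then $|g_i(x,\xi)|_{\mathcal X}\le V$, and $f-f^*\le V$ on $\mathcal X$.

**Definition 1.** A number $W>0$ is a *noise level* if there is a $C^2$ function $\psi:\operatorname{int}\mathcal X\to[0,1]$ with $\nabla^2\psi\succ0$ and
$$\operatorname{tr}\big(\Gamma(x)\,\nabla^2\psi(y)^{-1}\big)\le W^2/2\qquad(x\in\mathcal X,\ y\in\operatorname{int}\mathcal X). \tag{2}$$

### 2.2 | Network Structure

**Assumption 3.** The directed network is strongly connected. Its weight matrix $\mathbf A$ is column-stochastic and is positive exactly on the links and on the diagonal.

Hence $\mathbf A^t\to\phi\mathbf 1^{\mathrm T}$ for a positive probability vector $\phi$, whose least entry we call $\phi_{\min}$.

In one *iteration*, an agent may draw one sample and send one finite message on each outgoing link. The agents know $n,T,\mathcal X,V,W,\psi$ and the network constants in Lemma 2. As is usual in communication complexity [12], local computation is exact and free, and the timing of messages conveys nothing. Thus an agent's output is a function of its own data, the random seeds and the bit string it receives.

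### 2.3 | Examples of Noise Levels

For $Z\sim N(0,C)$, the Gaussian width is $w(\mathcal X,C)=\mathbb E\max_{y\in\mathcal X}\langle Z,y\rangle$.

**Proposition 1.** *Each of the following is a noise level, provided that its condition holds for all $x\in\mathcal X$.*

*(a) $W=\frac12\gamma_\infty\sum_d\sigma_d$, if $\Gamma(x)_{dd}\le\sigma_d^2$ with $\sigma_d>0$. In particular, $V/2$ is always a noise level.*

*(b) $W=\sigma R$, if $\operatorname{tr}\Gamma(x)\le\sigma^2$ with $\sigma>0$, and $\mathcal X$ lies in a ball of radius $R$.*

*(c) $W=\sqrt2\,w(\mathcal X,C)$, if $\Gamma(x)\preceq C$ with $C\succ0$.*

*Proof.* Let $o$ be the centre of an enclosing cube of side $\gamma_\infty$ in (a), and of the enclosing ball in (b). Take, respectively,
$$\psi(y)=\frac{4\sum_d\sigma_d(y_d-o_d)^2}{\gamma_\infty^2\sum_d\sigma_d},\qquad \psi(y)=\frac{\|y-o\|^2}{R^2}.$$
Substitution gives (2). The choice $\sigma_d=G_\infty$ gives $W=V/2$.

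For (c), let $h(\theta)=\max_{y\in\mathcal X}\langle\theta,y\rangle$ and $\Phi(\theta)=\mathbb Eh(\theta+Z)$. Jensen's inequality and subadditivity give $h\le\Phi\le h+w$. Hence the convex conjugate satisfies $-w\le\Phi^*\le0$ on $\mathcal X$.

The function $\Phi$ is smooth. For $v\ne0$, the quantity $v^{\mathrm T}\nabla^2\Phi\,v$ is the Gaussian convolution of the nonnegative measure $\partial_v^2h$. This measure is nonzero because $h(v)+h(-v)>0$. Therefore $\nabla^2\Phi\succ0$.

For $y\in\operatorname{int}\mathcal X$, the function $\Phi-\langle\cdot,y\rangle$ is coercive, so $y=\nabla\Phi(\theta)$ for a unique $\theta$. By the inverse function theorem, $\Phi^*$ is smooth near $y$ and $\nabla^2\Phi^*(y)^{-1}=\nabla^2\Phi(\theta)$. Since $\nabla h\in\mathcal X$ almost everywhere, Gaussian integration by parts gives
$$\operatorname{tr}\big(C\nabla^2\Phi(\theta)\big)=\mathbb E\langle\nabla h(\theta+Z),Z\rangle\le w .$$
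Thus $\psi=1+\Phi^*/w$ satisfies (2) with $W^2=2w^2$. □

For example, let $\mathcal X$ be the unit $\ell_1$ ball and let $C=I$. Parts (a), (b) and (c) give $p$, $\sqrt p$ and at most $2\sqrt{\ln(2p)}$, respectively. By (a), we may and do assume $W\le V$.

## 3 | Algorithm Design

### 3.1 | Random Quantiser and Network Calls

The quantiser $Q_h$ rounds each coordinate to a neighbouring point of $h\mathbb Z$. The rounding may be random, as in [1], or deterministic. We use only that it preserves nonnegativity and moves each coordinate by at most $h$.

The agents communicate through two calls on integer vectors. SUM gives every agent the exact sum of the inputs. MAX gives every agent the lexicographically largest input. Lemma 2 implements them by quantised push-sum and flooding.

### 3.2 | Subroutines

All agents hold the same convex body $P\subseteq\mathcal X$ and the same log-concave density $q$ on $P$, with mean $x$ and covariance $\Sigma$. They also share a matrix $L\succ0$. Agent $i$ holds a private reference vector $r_i$, and all agents know the average $\bar r$.

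**EXCHANGE$(\mathcal Y,b,\Omega,\kappa)$.** Here $\mathcal Y$ is a finite set containing $x$. Put $h=\kappa/(4p^{3/2})$. For each $y\in\mathcal Y$, agent $i$ averages $b$ fresh samples into $\hat g_i(y)$ and forms
$$d_i(y)=L(\hat g_i(y)-r_i).$$
An agent that finds a residual $d=d_i(y)$ with $\|d\|>\Omega$ proposes $a=Q_h(\Omega d/\|d\|)$. One MAX call, with a leading flag, detects whether there is a proposal and selects one.

- If there is one, the exchange *saturates* and returns the normal $v=L^{-1}a/\Omega$.
- Otherwise agent $i$ forms $r_i^+=r_i+L^{-1}Q_h(d_i(x))$. One SUM call lets every agent compute $g=\frac1n\sum_ir_i^+$, which is returned.

**CUT$(v)$.** Replace $P$ by $P\cap\{u:\langle v,u-x\rangle\le\|v\|_\Sigma/4\}$.

**PROBE$(b,\nu)$.** Run EXCHANGE$(\{x\},b,\Omega_2,\delta)$, with $\Omega_2$ and $\delta$ defined below. If it returns a normal $v$, perform CUT$(v)$. If it returns $g$ with $\|g\|_\Sigma\ge8\nu$, perform CUT$(g)$.

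### 3.3 | The QPS-CEW Algorithm

We call the method *quantised push-sum with cuts and exponential weights* (QPS-CEW). Given $T$ and a slack $\alpha\in(0,1]$, set
$$\varepsilon=\frac W{\sqrt{nT}},\qquad\delta=\alpha\varepsilon,\qquad H=\ln(nT),\qquad\nu(b,s)=8W\sqrt{\frac s{nb}} .$$
The parameters of Phase I are
$$K_1=\lceil33pH\rceil,\quad b_0=\Big\lceil\frac{\alpha T}{pK_1}\Big\rceil,\quad\Delta_*=n\,\nu(b_0,6pH),\quad\Omega_1=2^{11}np\Delta_*,\quad\rho=\frac{\delta}{80p^{3/2}\Omega_1}.$$
With $\ell=\lceil c_0\ln(2npH/\alpha)\rceil$, those of Phase II are
$$\lambda=\frac{p\ell}\alpha,\quad J=\frac{2^{20}\lambda^3}\alpha,\quad K=\Big\lceil\frac{J^2}{\alpha\lambda}\Big\rceil,\quad\beta=\frac JK,\quad\eta=\frac{2\lambda}{K\varepsilon},$$
$$b_1=\Big\lceil\frac{\alpha T}K\Big\rceil,\quad b_2=\Big\lceil\frac{\alpha T}J\Big\rceil,\quad b_3=\Big\lceil\frac TK\Big\rceil,\quad\nu_1=8\varepsilon\sqrt{\lambda K},\quad\nu_2=8\varepsilon\sqrt{\lambda J},$$
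$$\omega_2=n\,\nu(b_1,6pH),\qquad\Omega_2=\frac{2(102np\Delta_*+\omega_2)}\rho .$$

By substitution, $K$ and $\Omega_2/\delta$ are bounded by a fixed power of $2npH\ell/\alpha$. We can therefore fix the absolute constant $c_0$ so large that
$$e^\ell\ge105\,pK^2\,\Omega_2/\delta . \tag{3}$$

---

**ALGORITHM 1 | The QPS-CEW Algorithm.**

**Initialise:** $P=\mathcal X$, $r_i=0$ and $\Delta=2^j\Delta_*$, where $j\ge0$ is the least integer giving $\Delta\ge V$.

**Phase I.** Repeat for at most $K_1$ rounds:

1. Let $q$ be uniform on $P$. Put $L=\Sigma^{1/2}$ and $\mathcal Y=\{x\}\cup\{x\pm Le_d/8:1\le d\le p\}$.
2. Run EXCHANGE$(\mathcal Y,b_0,2^{11}np\Delta,\Delta)$. If it returns a normal $v$, perform CUT$(v)$. If it returns $g$ with $\|Lg\|\ge12\Delta$, perform CUT$(g)$.
3. If no cut was made, set $r_i\leftarrow r_i^+$. In that case, halve $\Delta$ if $\Delta>\Delta_*$. If instead $\Delta=\Delta_*$, put $z=x$ and $P_*=P$, freeze $L$ and all $r_i$, and enter Phase II.

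**Phase II.** Set $m=0$. Repeat for at most $2K$ rounds:

4. Let $q(y)\propto\exp(-\lambda\psi(y)-\eta\langle m,y\rangle)$ on $\operatorname{int}P$.
5. Run PROBE$(b_1,\nu_1)$. If it cuts, start the next round.
6. Toss a common coin with heads probability $\beta$.
   - On heads (an *audit*), run PROBE$(b_2,\nu_2)$.
   - On tails (a *step*), obtain $g$ from EXCHANGE$(\{x\},b_3,2\Omega_2,\delta)$, record $x$, and set $m\leftarrow m+g$.

**Output:** After $K$ steps, return the average $\hat x$ of the recorded points.

**Emergency exits:** If Phase I runs out of rounds, return the centroid of $P$. Return $z$ if Phase II runs out of rounds, if the number of heads reaches $4J$, or if the exchange of a step saturates.

---

The common coin is the MAX of private coins with heads probability $1-(1-\beta)^{1/n}$. Every decision depends only on the results of network calls, so all agents return the same point.

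### 3.4 | Comparison With the QPS-DADAM Algorithm

QPS-DADAM mixes quantised iterates in every iteration and rescales coordinates by local second moments. QPS-CEW mixes quantised gradient residuals at a few chosen times, and the shared covariance $\Sigma$ acts as its preconditioner. It needs more prior information and much more local computation. Our theorems concern the problem of [1] and make no claim about the iterates of QPS-DADAM.

## 4 | Convergence Proof

### 4.1 | Auxiliary Lemmas

**Lemma 1.**

*(a) [24, Theorem 4.1] If the uniform law on a convex body $P$ has mean $x$ and covariance $L^2$, then $x+L\mathbb B\subseteq P\subseteq x+2pL\mathbb B$.*

*(b) [25, Section 5] Linear images of log-concave laws are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$.*

*(c) [26, 27] If $q\propto e^{-\varphi}$ is a probability density on an open convex set, with $\varphi\in C^2$ and $\nabla^2\varphi\succ0$, then $\operatorname{Cov}(q)\preceq\mathbb E_q[(\nabla^2\varphi)^{-1}]$.*

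We record four consequences. By (a),
$$2\|Lv\|\le|v|_P\le4p\|Lv\|. \tag{4}$$
By (b) and $1/e-1/4>1/9$, a cut retains between $1/e$ and $8/9$ of the mass of $q$. In particular, $P$ remains a convex body.

The tail bound in (b) gives $\mathbb E|Y|^k\le e\,k!$. Expanding the exponential then yields
$$\ln\mathbb Ee^{sY}\le\tfrac12s^2(1+12|s|)\qquad(|s|\le\tfrac12). \tag{5}$$
Finally, (c) and (2) show that throughout Phase II,
$$\operatorname{tr}(\Gamma(x)\Sigma)\le W^2/(2\lambda). \tag{6}$$

**Lemma 2.** *Under Assumption 3, there are constants $\tau,\chi$, depending only on the network, with the following property. For inputs of at most $p+1$ integers with $s\ge\log_2(2n)$ bits each, SUM and MAX take at most $\tau$ iterations and at most $\chi ps$ bits per link.*

*Proof.* Put $\theta=1/(16n)$. Choose $\tau$ such that $|[\mathbf A^\tau]_{ij}/\phi_i-1|\le\theta$ for all $i,j$. Then $\mathbf A^\tau$ is positive, so forwarding the largest vector seen for $\tau$ iterations implements MAX.

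For SUM, shift the integers to be nonnegative and treat their binary digits in parallel. It suffices to sum an input $a\in\{0,1\}^n$, whose mean we call $\bar a$. With $h=\theta\phi_{\min}/\tau$, run the quantised push-sum recursion
$$u_t=\mathbf AQ_h(u_{t-1}),\qquad y_t=\mathbf AQ_h(y_{t-1}),\qquad u_0=a,\quad y_0=\mathbf 1 .$$
The matrix $\mathbf A$ is nonexpansive in $\ell_1$. Hence the accumulated rounding error of either sequence is at most $\tau nh=\theta n\phi_{\min}$ in $\ell_1$. It follows that
$$\Big|\frac{u_{\tau,i}}{n\phi_i}-\bar a\Big|\le2\theta,\qquad\Big|\frac{y_{\tau,i}}{n\phi_i}-1\Big|\le2\theta,\qquad\Big|\frac{u_{\tau,i}}{y_{\tau,i}}-\bar a\Big|\le\frac{4\theta}{1-2\theta}<\frac1{2n}.$$
Rounding $nu_{\tau,i}/y_{\tau,i}$ gives the exact sum. All transmitted values lie in $h\mathbb Z\cap[0,2n]$, so $\chi=O(\tau\ln(2n\tau/\phi_{\min}))$. □

*Remark 4.1.* Suppose that shortest-path in- and out-trees with a common root are available. Aggregating and then broadcasting gives $\chi=O(1)$, with $\tau$ at most twice the diameter.

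For a batch drawn at $y$, write $\zeta_i=\hat g_i(y)-\nabla f_i(y)$ and $\zeta=\frac1n\sum_i\zeta_i$.

**Lemma 3.** *For $y\in\mathcal X$ and $d\in\mathcal X-\mathcal X$, we have $d^{\mathrm T}\Gamma(y)d\le4W^2$. If the batch size satisfies $nb\ge sV^2/W^2$, then each of the events*
$$|\zeta|_{\mathcal X}>\nu(b,s),\qquad|\zeta_i|_{\mathcal X}>n\,\nu(b,s)$$
*has probability at most $5^pe^{-s}$, conditionally on the past.*

*Proof.* Inequality (2) implies $\Gamma(y)\preceq\frac12W^2\nabla^2\psi$ throughout $\operatorname{int}\mathcal X$. Parametrise an interior segment with displacement $d$ by $[0,1]$. Along it, $\psi$ has second derivative at least $k=2d^{\mathrm T}\Gamma(y)d/W^2$. The mean of its endpoint values then exceeds its midpoint value by at least $k/8$. Since $\psi$ takes values in $[0,1]$, we get $k\le8$. Continuity extends the first claim to all $d$.

We use Bernstein's inequality [28, Section 2.8]. A sum of independent centred variables, each bounded by $a$ and with total variance at most $v$, exceeds $\sqrt{2vs}+as/3$ with probability at most $e^{-s}$.

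- For $\langle\zeta,d\rangle$, take $v=4W^2/(nb)$ and $a=2V/(nb)$. The threshold is at most $\nu(b,s)/2$.
- For $\langle\zeta_i,d\rangle$, take $v=4nW^2/b$ and $a=2V/b$. The threshold is at most $n\nu(b,s)/2$.

By the usual volume argument, the symmetric body $\mathcal D=\mathcal X-\mathcal X$ contains a set $\mathcal N$ of at most $5^p$ points with $\mathcal D\subseteq\mathcal N+\frac12\mathcal D$. Thus $|\cdot|_{\mathcal X}\le2\max_{d\in\mathcal N}\langle\cdot,d\rangle$, and a union bound finishes the proof. □

### 4.2 | Supporting Lemmas

From now on we assume
$$\alpha T\ge10(K+pK_1)\Big(\tau+p(H+\ell)\frac{V^2}{W^2}\Big). \tag{7}$$
The right side is polynomial in $p,\tau,V/W,1/\alpha$ and $H$. Hence (7) holds for all $T\ge T_0$, where $T_0$ is polynomial in $p,\tau,V/W,1/\alpha$ and $\ln(2n)$.

Condition (7) gives $K\le\alpha T$, $H\ge2$, $\delta\le\Delta_*$ and $1\le V/\delta\le(nT)^3$. It also makes Lemma 3 applicable to every batch with $s=6pH$ or $s=p\ell$. Define two events.

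- $\mathcal E_1$: every batch of the run satisfies $|\zeta_i|_{\mathcal X}\le n\nu(b,6pH)$ for all $i$, where $b$ is its size.
- $\mathcal E_2$: every batch of Phase II satisfies $|\zeta|_{\mathcal X}\le\nu(b,p\ell)$, and fewer than $4J$ heads occur.

Each agent draws at most $3pK_1+4K\le T$ batches, of which at most $4K$ belong to Phase II. The number of heads is dominated by a binomial variable with mean $2J$. By the Chernoff bound, it reaches $4J$ with probability at most $e^{-2J/3}\le e^{-\ell}$. Therefore
$$\Pr(\mathcal E_1^c)\le nT\,5^pe^{-6pH}\le(nT)^{-4},\qquad\Pr(\mathcal E_2^c)\le21Ke^{-\ell}. \tag{8}$$
Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$ and $S=\{u\in\mathcal X:f(u)\le f^*+\delta\}$.

We say that $(P,r_1,\dots,r_n)$ has *level* $\Delta$ if $S\subseteq P$, $|\bar r|_P\le96p\Delta$, and
$$\langle\nabla f_i(y)-r_i,u-y\rangle\le102np\Delta\qquad(1\le i\le n,\ y\in P,\ u\in S). \tag{9}$$
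This property survives any cut that keeps $S$.

**Lemma 4.** *Let $(P,r_1,\dots,r_n)$ have level $\Delta$, and let $L^2$ be the covariance of the uniform law on $P$. Consider an exchange with $\mathcal Y\subseteq P$ in which all $|\zeta_i|_{\mathcal X}\le\omega$. Assume $\Omega\ge B:=102np\Delta+\omega$.*

*(a) If it returns a normal $v$, there are $y\in\mathcal Y$ and a unit vector $d$ such that*
$$\|Lv-d\|\le\frac\kappa{4p\Omega},\qquad\langle d,L^{-1}(u-y)\rangle\le\frac B\Omega\quad(u\in S).$$

*(b) Otherwise $|r_i^+-\hat g_i(x)|_P\le\kappa$ for all $i$, and $f(y)-f^*\le5p\Omega$ for all $y\in\mathcal Y$.*

*Proof.* The Euclidean rounding error is at most $h\sqrt p=\kappa/(4p)$. This proves the first inequality of (a) and, with (4), that of (b).

In (a), let $d=d_i(y)/\|d_i(y)\|$ for the selected proposal. By (9),
$$\langle d_i(y),L^{-1}(u-y)\rangle=\langle\hat g_i(y)-r_i,u-y\rangle\le B .$$
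Divide by $\|d_i(y)\|>\Omega$.

In (b), we have $x^*\in P$, so (4) gives
$$f(y)-f^*\le|\nabla f(y)|_P\le4p\Omega+|\bar r|_P+\omega\le5p\Omega.\qquad\square$$

Whenever Phase II is reached, define
$$t=\frac{\delta}{5p\Omega_1},\qquad u_0=(1-t)x^*+tz,\qquad U=u_0+\rho L\mathbb B .$$

**Lemma 5.** *On $\mathcal E_1$, Phase II is reached. Moreover, $(P_*,r_1,\dots,r_n)$ has level $\Delta_*$, $f(z)-f^*\le5p\Omega_1$, and $u_0+2\rho L\mathbb B\subseteq S$.*

*Proof.* We show by induction that each round of Phase I starts at level $\Delta$. This holds initially because $r_i=0$ and $\Delta\ge V$. In any round, Lemma 4 applies with $\omega=\Delta$, and $B/\Omega\le1/16$. There are three cases.

*Saturation.* Let $u\in S$. We have $\|L^{-1}(y-x)\|\le1/8$ and $\|L^{-1}(u-x)\|\le2p$. Lemma 4(a) gives $\|Lv\|\ge7/8$ and
$$\langle v,u-x\rangle\le\tfrac1{16}+\tfrac18+\tfrac1{32}\le\tfrac14\|Lv\|.$$
So the cut keeps $S$.

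*No saturation and $\|Lg\|\ge12\Delta$.* Lemma 4(b) gives $|r_i^+-\nabla f_i(x)|_P\le2\Delta$. For $u\in S$, we get
$$\langle g,u-x\rangle\le\delta+2\Delta\le\tfrac14\|Lg\|.$$
Again the cut keeps $S$.

*No cut.* Now $|g|_P\le48p\Delta$ by (4). Put
$$D_i(y)=f_i(y)-f_i(x)-\langle r_i^+,y-x\rangle .$$
Convexity and $|r_i^+-\nabla f_i(x)|_P\le2\Delta$ give $D_i\ge-2\Delta$ on $P$. For $u\in S$, the average of the $D_i(u)$ is at most $\delta+48p\Delta$. Hence each one satisfies
$$D_i(u)\le n(\delta+48p\Delta)+2(n-1)\Delta .$$
For $y\in P$, it follows that
$$\langle\nabla f_i(y)-r_i^+,u-y\rangle\le D_i(u)-D_i(y)\le51np\Delta .$$
Thus the updated state has level $\Delta/2$, and hence also level $\Delta$. This completes the induction.

By convexity, $S\supseteq x^*+(\delta/V)(\mathcal X-x^*)$. Each cut lowers $\ln\operatorname{vol}P$ by at least $1/9$, so there are at most $9p\ln(V/\delta)\le27pH$ cuts. There are at most $j+1\le6H$ other rounds. Hence $K_1$ rounds suffice.

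The last round has range $\Omega_1$ and does not saturate. By Lemma 4(b), $f\le f^*+5p\Omega_1$ on the convex hull of $\mathcal Y$. This hull contains $z+L\mathbb B/(8\sqrt p)$. Contracting that ellipsoid towards $x^*$ by the factor $t$ gives $u_0+2\rho L\mathbb B\subseteq S$. □

**Lemma 6.** *On $\mathcal E_1$, the exchange of a step never saturates, and $f(\hat x)-f^*\le5p\Omega_2$. On $\mathcal E$, every cut of Phase II keeps $U$. Also on $\mathcal E$, for $k\in\{1,2\}$, a call PROBE$(b_k,\nu_k)$ cuts whenever $\|\nabla f(x)\|_\Sigma>10\nu_k$.*

*Proof.* All batches of Phase II have size at least $b_1$. On $\mathcal E_1$, Lemma 4 therefore applies to the frozen state on $P_*$, with $\omega=\omega_2$. For probes, $B/\Omega_2=\rho/2$.

A step follows an unsaturated probe at the same point. By (4), its residuals differ from those of the probe by at most $\omega_2\le\Omega_2$, so it does not saturate. By Lemma 4(b), every recorded point has error at most $5p\Omega_2$. The same holds for $z$, because $\Omega_1\le\Omega_2$. Convexity gives the bound for $\hat x$.

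Suppose that a probe saturates, and let $u\in U$. Apply Lemma 4(a) to the point $u+\rho Ld\in S$. This gives $\langle d,L^{-1}(u-x)\rangle\le-\rho/2$. Since $\|L^{-1}(u-x)\|\le4p$,
$$\langle v,u-x\rangle\le-\rho/2+\delta/\Omega_2\le0 .$$
So the cut keeps $U$.

An unsaturated exchange returns
$$g=\nabla f(x)+\zeta+e,\qquad|e|_{P_*}\le\delta. \tag{10}$$
On $\mathcal E$, a probe has $|\zeta|_{\mathcal X}\le\nu(b_k,p\ell)\le\nu_k$. For $u\in U$, we get $\langle g,u-x\rangle\le2\delta+\nu_k\le2\nu_k$. Thus a cut with $\|g\|_\Sigma\ge8\nu_k$ keeps $U$. Finally, $\|g-\nabla f(x)\|_\Sigma\le2\nu_k$, which gives the last claim. □

Call a round of Phase II *steep* if $\|\nabla f(x)\|_\Sigma>10\nu_2$. This is determined before its coin is tossed. Define $M$ as the sum of the following terms:

- $\eta\langle\zeta,u_0-x\rangle$ for each batch drawn for a step;
- $\beta/(9(1-\beta))$ for each tail in a steep round;
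- $-1/9$ for each head in a steep round.

This definition applies to every run, with $M=0$ if Phase II is not reached. In chronological order, the terms are martingale differences. There are at most $K$ step batches and $2K$ coin tosses, and $\beta\le1/2$. The first claim of Lemma 3 therefore gives
$$\mathbb EM=0,\qquad\mathbb EM^2\le K\eta^2\frac{4W^2}{nb_3}+\frac{2K}{81}\le16\lambda^2+\frac{2K}{81}\le K. \tag{11}$$

**Lemma 7.** *On $\mathcal E$, no emergency exit is taken, and*
$$\eta K\,(f(\hat x)-f^*)\le(1+6\alpha)\lambda+\frac{(1+\alpha)^2\eta^2}2\sum_{\text{steps}}\|\zeta\|_\Sigma^2+M. \tag{12}$$

*Proof.* Let $\Psi\ge0$ be the relative entropy of the uniform law on $U$ with respect to the current density $q$. We have $\Omega_2/\delta\ge2/\rho$, so (3) gives $2p/\rho\le e^\ell$. By Lemma 1(a), Phase II starts with
$$\Psi\le\lambda+\ln\frac{\operatorname{vol}P_*}{\operatorname{vol}U}\le\lambda+p\ell=(1+\alpha)\lambda .$$
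Each cut keeps $U$ and at most $8/9$ of the mass. It therefore lowers $\Psi$ by at least $1/9$.

A step changes $\Psi$ by exactly
$$\eta\langle g,u_0-x\rangle+\ln\mathbb E_{Y\sim q}\,e^{-\eta\langle g,Y-x\rangle}. \tag{13}$$
By (10) and $u_0\in S$, the first term is at most
$$-\eta(f(x)-f^*)+2\eta\delta+\eta\langle\zeta,u_0-x\rangle. \tag{14}$$

We next bound the second term. The preceding probe did not cut, so $\|\nabla f(x)\|_\Sigma\le10\nu_1$. Also $|\zeta|_{\mathcal X}\le\nu_1$, because $b_3\ge b_1$. Hence $\|g\|_\Sigma\le12\nu_1$. The parameters satisfy
$$\eta^2\nu_1^2=\frac{256\lambda^3}K,\qquad144\,\eta\nu_1\le\alpha,\qquad\nu_2^2=\beta\nu_1^2 .$$
By (5) and Young's inequality, the second term of (13) is at most
$$\frac{1+\alpha}2\eta^2\|g\|_\Sigma^2\le\frac{(1+\alpha)^2}2\eta^2\|\zeta\|_\Sigma^2+\frac2\alpha\eta^2\|\nabla f(x)+e\|_\Sigma^2. \tag{15}$$
In a steep round, the last term is at most
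$$\frac2\alpha\eta^2(11\nu_1)^2=\frac{61952\,\lambda^3}{\alpha K}\le\frac\beta9 .$$
In any other round, $\nu_2$ replaces $\nu_1$, and the term is at most $\beta^2$.

We can now exclude the emergency exits. By (14) and the left side of (15), a step raises $\Psi$ by at most $2\eta\nu_1+(12\eta\nu_1)^2\le1/48$. Since $\Psi\ge0$, there are at most $9(2\lambda+K/48)\le K/2$ cuts. Every round contains a cut, an audit or a step. So the number of rounds is at most $K/2+4J+K<2K$. The other exits are excluded by $\mathcal E_2$ and Lemmas 5 and 6.

Finally, sum the changes of $\Psi$ and use $\Psi\ge0$ at the end. By Lemma 6, each head in a steep round produces a cut. These decreases, the costs $\beta/9$ of the steep steps, and the linear noise terms of (14) add up to at most $M$. We discard the decreases from all other cuts. The remaining costs total at most
$$2\eta K\delta+K\beta^2\le4\alpha\lambda+\alpha\lambda .$$
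Convexity of $f$ gives (12). □

### 4.3 | Main Results

**Theorem 1.** *Let Assumptions 1–3 hold, and let $W\le V$ be a noise level known to the agents together with its function $\psi$. Let $\alpha\in(0,1]$, and let $T$ satisfy (7). Algorithm 1 always stops within $(1+20\alpha)T$ iterations. All agents return the same $\hat x\in\mathcal X$, and*
$$\mathbb Ef(\hat x)-f^*\le(1+8\alpha)\frac W{\sqrt{nT}}. \tag{16}$$
*For an absolute constant $c$, the total number of bits on each link is always at most*
$$c\chi\left[p^2\ln(2np)\ln(nT)+\frac{p^6}{\alpha^8}\ln^6\!\Big(\frac{2np\ln(nT)}\alpha\Big)\right]. \tag{17}$$

*Proof.* *Error.* A step batch has conditional covariance $\Gamma(x)/(nb_3)$, and no run draws more than $K$ such batches. By (6),
$$\frac{\eta^2}2\,\mathbb E\sum_{\text{steps}}\|\zeta\|_\Sigma^2\le\frac{\eta^2}2\cdot K\cdot\frac{K\varepsilon^2}{2\lambda}=\lambda .$$
By (3) and (8), $K\Pr(\mathcal E^c)\le2$. Then (11) and the Cauchy–Schwarz inequality give
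$$\mathbb E[M\mathbf 1_{\mathcal E}]=-\mathbb E[M\mathbf 1_{\mathcal E^c}]\le\sqrt2\le2\alpha\lambda .$$
Multiply (12) by $\mathbf 1_{\mathcal E}$, take expectations and use $\eta K=2\lambda/\varepsilon$. We obtain
$$\mathbb E[(f(\hat x)-f^*)\mathbf 1_{\mathcal E}]\le\frac\varepsilon2\big(1+6\alpha+(1+\alpha)^2+2\alpha\big)\le(1+6\alpha)\varepsilon .$$
By Lemma 6, (8) and (3), the event $\mathcal E_1\setminus\mathcal E_2$ contributes at most $5p\Omega_2\cdot21Ke^{-\ell}\le\delta$. The event $\mathcal E_1^c$ contributes at most $V(nT)^{-4}\le\delta$. This proves (16).

*Iterations.* By (7), rounding up at most doubles $b_0,b_1,b_2$. The iterations are then bounded as follows.

| Activity | Iterations |
|---|---|
| Samples of Phase I | $3pK_1b_0\le6\alpha T$ |
| Probes in line 5 | $2Kb_1\le4\alpha T$ |
| Audits | $4Jb_2\le8\alpha T$ |
| Steps | $Kb_3\le(1+\alpha)T$ |
| Network calls | $\tau(2K_1+10K)\le\alpha T$ |

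*Bits.* An exchange submits integers of magnitude $O(p^{3/2}\Omega/\kappa)$. In Phase I, they have $O(\ln(2np))$ bits. In Phase II, they have $O(\ell)$ bits by (3). Lemma 2 bounds the total by $O(\chi p[K_1\ln(2np)+K\ell])$. Since $K=O(p^5\ell^5/\alpha^8)$, this gives (17). □

**Corollary 1.** *Fix the network and the problem parameters, and let $T\to\infty$. Under Assumptions 1–3, the agents can achieve each of the following within $T$ iterations, using $O(\chi p^2\ln(2np)\ln T)$ bits per link.*

*(a) Without further assumptions,*
$$\mathbb Ef(\hat x)-f^*\le\Big(\frac12+o(1)\Big)\frac{pG_\infty\gamma_\infty}{\sqrt{nT}} .$$

*(b) If $\Gamma(x)\preceq C$ on $\mathcal X$ for a known $C\succ0$,*
$$\mathbb Ef(\hat x)-f^*\le\big(\sqrt2+o(1)\big)\frac{w(\mathcal X,C)}{\sqrt{nT}} .$$

*The $o(1)$ terms are uniform over the losses and their oracles.*

*Proof.* Take $\alpha=(\ln T)^{-1/9}$ and apply Theorem 1 with horizon $\lfloor T/(1+20\alpha)\rfloor$. Condition (7) holds for large $T$, and the second term of (17) is $o(\ln T)$. By Proposition 1, we may use $W=V/2$ in (a) and $W=\min\{V/2,\sqrt2\,w(\mathcal X,C)\}$ in (b). □

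The next theorem shows that the error and the bit count have optimal order. Its second part adapts the counting argument of Tsitsiklis and Luo [12].

**Theorem 2.** *Fix $n\ge2$, a convex body $\mathcal X$ and $C\succ0$. Suppose that $G_\infty\ge\|C^{1/2}\xi\|_\infty$ for all $\xi\in\{-1,1\}^p$. Consider all instances that satisfy Assumption 1 with $\Gamma\preceq C$ on $\mathcal X$.*

*(a) Any method that draws at most $T$ samples per agent and returns a point of $\mathcal X$ has worst-case expected error at least*
$$\Big(1-\frac1{\sqrt2}-o(1)\Big)\frac{w(\mathcal X,C)}{\sqrt{nT}},$$
*even with unlimited communication.*

*(b) If an agent returns a point of $\mathcal X$ with worst-case expected error $O(T^{-1/2})$, then it receives at least $\frac p2\log_2T-O(1)$ bits in some run.*

*Proof.* (a) Put $N=nT$ and $h(\theta)=\max_{y\in\mathcal X}\langle C^{1/2}\theta,y\rangle$. Draw $\mu\in(-1,1)^p$ so that the variables $(1+\mu_d)/2$ are independent with law $\mathrm{Beta}(N/2,N/2)$. Given $\mu$, let $\xi$ have independent coordinates in $\{-1,1\}$ with mean $\mu$. Give every agent
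$$g_i(x,\xi)=-C^{1/2}\xi,\qquad f_i(x)=-\langle C^{1/2}\mu,x\rangle .$$
Every such instance belongs to the class.

Reveal all $N$ samples to the method, and call their mean $\bar\xi$. The posterior mean of $\mu$ is $\bar\xi/2$. Hence the expected error, averaged over $\mu$, is at least
$$\mathbb Eh(\mu)-\mathbb Eh(\bar\xi/2).$$
The normal limit of the beta law gives $\sqrt N\mu\Rightarrow N(0,I)$. The central limit theorem, applied conditionally on $\mu$, shows that $\sqrt N(\bar\xi-\mu)$ converges jointly to an independent standard normal vector. Therefore $\sqrt N\bar\xi/2\Rightarrow N(0,I/2)$.

The second moments of these vectors are bounded, and $h$ is Lipschitz and positively homogeneous. So $\sqrt N$ times the displayed difference tends to $(1-2^{-1/2})\,w(\mathcal X,C)$.

(b) Give the chosen agent the zero function. Give every other agent $G_\infty\|x-v\|_1$ with exact subgradients, where $v$ is uniform on $\mathcal X$. The error of a point $x$ is then at least $\frac12G_\infty\|x-v\|_1$.

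Suppose that the expected error is at most $\epsilon$. By Markov's inequality, $\|\hat x-v\|_\infty\le4\epsilon/G_\infty$ with probability at least $1/2$. If the agent never receives more than $k$ bits, it has fewer than $2^{k+1}$ possible outputs for each value of the random seeds. Consequently,
$$\frac12\le2^{k+1}\frac{(8\epsilon/G_\infty)^p}{\operatorname{vol}\mathcal X}.$$
Substituting $\epsilon=O(T^{-1/2})$ proves the claim. □

*Remark 4.2.* The constants in Corollary 1(b) and Theorem 2(a) differ by the factor $2+2\sqrt2<5$. For a cube of side $\gamma_\infty$ and $C=G_\infty^2I$, we have $w=V/\sqrt{2\pi}$. The minimax error under Assumptions 1–3 alone therefore lies, asymptotically, between $0.11$ and $0.5$ times $pG_\infty\gamma_\infty/\sqrt{nT}$.

*Remark 4.3.* Corollary 1 also holds on links that carry one bit per iteration. Sending each message bit by bit adds only $O(\ln T)$ iterations.

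## 5 | Conclusion

For bounded unbiased subgradients with a known covariance bound, we have shown that a directed network asymptotically attains the Gaussian width of the constraint set divided by $\sqrt{nT}$, up to the factor $\sqrt2$. It does so with logarithmically many bits. Under the conditions of Theorem 2, both orders are optimal.

The result is information-theoretic, and we report no experiments. The algorithm uses exact moments of log-concave densities, its numerical constants are large, and the threshold (7) is a high-degree polynomial in the dimension. We have not determined the exact minimax constant or the best dependence of the bit count on $p$. An efficient implementation that learns the noise level during the run is also left open.
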